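# The Effective Sample Size of a Random Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When many features shift at once, importance weighting leaves an effective sample size that is exponentially small in the dimension. For a worst-case pair of target and labeling function, no method avoids this loss. We show that it disappears for broad families of shifts drawn independently of the labeling function. Polynomially many source labels then suffice to compete, at any fixed accuracy, with the best target hypothesis in any VC class. Nothing is assumed about the labels. For a Gaussian shift that accounts for a fraction $\rho$ of the variance of every feature, we find the exact exponent: VC dimension $v$ requires $v^{1/(1-\rho)+o(1)}$ labels, up to a factor polynomial in the dimension, and such a factor is also necessary. In this sense $m$ source labels are worth $m^{1-\rho}$ target labels.

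## 1. Introduction

Under covariate shift, labeled data come from a source distribution $q$ and the predictor is judged on a target distribution $p$. If the model is misspecified, the two distributions favor different hypotheses. Weighting by $\beta=dp/dq$ removes this bias, but $m$ observations then behave like

$$m_{\rm eff}=m/\mathbf E_q[\beta^2].$$

If each of $d$ independent features shifts a little, $\mathbf E_q[\beta^2]$ is a product of $d$ factors larger than one. The weighted sample is then useless unless $m$ is exponential in $d$.

Reddi, Póczos and Smola (2015) address small $m_{\rm eff}$ by shrinking the weighted estimate towards the unweighted one. Their guarantee needs bounded weights and nearby source and target minimizers. They note that bad examples are easy to construct, yet report never meeting one in practice. This suggests a question: what can be learned when the shift is severe but has not been chosen with knowledge of the labels?

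Our main example is the **Gaussian shift** of strength $\rho\in(0,1)$:

$$\mu\sim\mathcal N(0,\rho I_d),\qquad p_\mu=\mathcal N(\mu,(1-\rho)I_d),\qquad q=\mathcal N(0,I_d).\tag{1}$$

The source pools all environments, and the target is one of them. Typically $m_{\rm eff}=m\,e^{-\Theta(d)}$, and a source sample of polynomial size has no point in the region where the target lives. Correction is still necessary. If all labels are $+1$ and the hypotheses are halfspaces through the origin, then every hypothesis chosen without reference to the target has average error $1/2$. The halfspace $\operatorname{sign}\langle\mu,x\rangle$ has error tending to zero as $d$ grows.

We prove that the correction can be learned. Let $m^*$ be the number of source labels needed for a fixed expected excess error $\epsilon<1/2$, for every class of VC dimension $v$ and every labeling distribution. If $\log v\ll d\le v^{o(1)}$, then

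$$m^*=v^{\frac1{1-\rho}+o(1)}.\tag{2}$$

In every dimension the upper bound holds up to a factor polynomial in $d$. If the labels may depend on the target, even two hypotheses require $e^{\Omega(d)}$ labels.

The procedure has three steps.

**Step 1: Test functions.** Let every possible target choose a hypothesis, and average these choices into one function on the source. Take a net of all functions obtained in this way.

**Step 2: Unweighted estimate.** Fit a label function $\hat g$ that reproduces the unweighted sample correlations with these test functions.

**Step 3: Correction.** Minimize the target risk with $\hat g$ in place of the labels.

The difficulty lies in Step 1. There are exponentially many nearly disjoint targets, each choosing freely, and we must show that the net is nevertheless small.

The paper has three contributions. (1) A metatheorem gives sample complexity quadratic in the complexity of the class under a decoupling condition on the shift. We verify the condition for Gaussian shifts and for independent bounded perturbations of arbitrary independent features. (2) For Gaussian shifts we improve the exponent to $1/(1-\rho)$, for every $\rho<1$. (3) Lower bounds show that this exponent, the form of the dependence on dimension, and the independence of shift and labels are all necessary. Proofs are in the appendix.

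### Related Work

Guarantees for importance weighting scale with moments of the weights (Cortes et al., 2010), and their collapse in high dimension is well understood (Bengtsson et al., 2008; Chatterjee & Diaconis, 2018). Weights can be avoided when the model is well specified or the regression function has special structure (Ma et al., 2023; Simchowitz et al., 2023; Ge et al., 2024; Kalavasis et al., 2024). Other agnostic guarantees pay for the error of the best joint source and target hypothesis (Ben-David et al., 2010; Klivans et al., 2024). Multi-group learning competes with the best hypothesis on each subgroup, at a cost inversely proportional to its mass (Tosh & Hsu, 2022). Domain generalization also averages over targets, but trains on samples grouped by environment (Blanchard et al., 2011).

The closest work is that of Chen, Valiant and Valiant (2020), who study our criterion: worst case over the data and average case over a known sampling process. They treat means and linear regression, and ask which processes allow small error. Jeong and Rothenhäusler (2024) and Jin and Rothenhäusler (2026) develop inference under small random perturbations of a distribution. To our knowledge, no earlier result gives vanishing excess risk for arbitrary VC classes and labels under (1) with a subexponential sample.

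Several tools are borrowed. Step 2 is a minimum distance estimate (Yatracos, 1985), and Kim et al. (2022) use such moment conditions to adapt to a given class of shifts. Lemma 4 is a form of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Lemma 5 uses entropy-constrained quantization (Chou et al., 1989). The three circles theorem has been used for statistical recovery by Moitra and Saks (2013).

## 2. Correcting a Random Covariate Shift

### 2.1. Problem Formulation

A *random shift* consists of a distribution $\Pi$ of an index $\mu$ and a family of distributions $p_\mu$ on $\mathcal X$. We write $(\mu,x)$ for a pair with $\mu\sim\Pi$ and $x\sim p_\mu$. Spaces are standard Borel, and the hypothesis class $\mathcal F$ is countable to avoid measurability questions.

Labels satisfy $|y|\le1$, and $g(x)=\mathbf E[y|x]$ is arbitrary. The loss has the form

$$\ell(y,f(x))=c_f(x)-y\,t_f(x)+e(y),\qquad |t_f|\le1,$$

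with $c_f$ and $e$ uniformly bounded. After scaling, this includes every bounded loss for binary labels and the squared loss for bounded predictors. Write $R_p[f]$ for the risk under $p$.

Let $k(\epsilon)\ge1$ be such that, for every $\mu$, the set $\{\pm t_f:f\in\mathcal F\}$ contains an $\epsilon$-net of itself in $L_2(p_\mu)$ of size at most $e^{k(\epsilon)}$. For the zero-one loss and VC dimension $v$ we may take $k(\epsilon)=Cv\log(2/\epsilon)$, with $C$ universal (Haussler, 1995).

A learner knows the random shift. It receives $m$ iid labeled points from $q$ and the target marginal $p_\mu$, but no target labels. Its excess risk is

$$\mathcal E=\sup_{p(y|x)}\ \mathbf E\Big[R_{p_\mu}[\hat f]-\inf_{f\in\mathcal F}R_{p_\mu}[f]\Big].\tag{3}$$

The expectation is over the sample and $\mu$. The comparator is chosen separately for each target. Our learner outputs $\hat f\in\mathcal F$, so Markov's inequality turns a bound on (3) into a guarantee for most targets. Our lower bounds also hold for learners with outputs outside $\mathcal F$.

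### 2.2. Assumptions

**Assumption 1** *One conditional distribution $p(y|x)$ generates the labels in the source and in all targets, and $\mu$ is independent of the training sample.*

Thus the labels may be adversarial to $\mathcal F$ and $\Pi$, but not to the realized $\mu$.

**Assumption 2** *The source is the average target: $q=\int p_\mu\,\Pi(d\mu)$.*

This says that the shift has no systematic component. It can be relaxed to the average target having a known density $\bar\beta\le\eta$ with respect to the source. In that case let $q$ denote the average target below, and replace $y_i$ by $\bar\beta(x_i)y_i$ in Step 2. The last term of (5) is then multiplied by $\eta$.

### 2.3. The Estimator

A *menu* of size $K$ is a measurable function $\phi(j,\mu,x)\in[-1,1]$, where $j\in\{1,\dots,K\}$. A *selector* is a measurable map $\mu\mapsto\sigma(\mu)\in\{1,\dots,K\}$. Its *pooled function* is

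$$h_\sigma(x)=\mathbf E\big[\phi(\sigma(\mu),\mu,x)\,\big|\,x\big].$$

**Definition 1** *For $k\ge1$, the pooled entropy $\operatorname{Ent}(k,\epsilon)$ is the supremum of $\log|\Omega|$ over all menus of size at most $e^k$ and all finite sets $\Omega$ of selectors whose pooled functions are pairwise more than $\epsilon$ apart in $L_2(q)$.*

We call such a set $\Omega$ *$\epsilon$-separated*. Given $\epsilon\in(0,1]$, the estimator is as follows.

1. Let the menu at $\mu$ list an $\epsilon$-net of $\{\pm t_f\}$ in $L_2(p_\mu)$. Let $\mathcal H$ consist of the pooled functions of a maximal $\epsilon$-separated set.
2. Choose $\hat g:\mathcal X\to[-1,1]$ to minimize, to within $\epsilon$,
$$\max_{h\in\mathcal H}\Big|\mathbf E_q[h\hat g]-\frac1m\sum_{i=1}^m h(x_i)y_i\Big|.$$
3. Choose $\hat f\in\mathcal F$ to minimize $\mathbf E_{p_\mu}[c_f-\hat g\,t_f]$ to within $\epsilon$.

Only Step 3 uses the target. Replacing $p_\mu$ there by $m'$ unlabeled points adds the usual uniform deviation, which is $O(\sqrt{v/m'})$ for a VC class.

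### 2.4. Examples

**Gaussian shifts.** In (1),
$$\mathbf E_q[\beta_\mu^2]=(1-\rho^2)^{-d/2}\exp\big(\|\mu\|^2/(1+\rho)\big),$$
where $\beta_\mu=dp_\mu/dq$.

**Product shifts.** Let $x_1,\dots,x_d$ be independent features under $q$, taking values in arbitrary spaces. Let $\mu_1,\dots,\mu_d$ be independent, and put

$$\beta_\mu(x)=\prod_{i=1}^d\big(1+b_i(\mu_i,x_i)\big),\qquad |b_i|\le\delta\le1/4,\tag{4}$$

where each $b_i$ has mean zero in either argument when the other is fixed. Here $m_{\rm eff}$ can be as small as $m(1+\delta^2)^{-d}$.

**Kernel regression.** For one model there is a direct solution. Take the Gaussian shift, the loss $\frac12(y-f(x))^2$, and $f=\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le\nu$ and $\|\Phi\|\le1$. The labels affect the comparison of hypotheses only through $\mathbf E_{p_\mu}[g\Phi]$. Estimate this vector by $\frac1m\sum_i\beta^{(r)}_\mu(x_i)y_i\Phi(x_i)$, where

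$$\beta^{(r)}_\mu(x)=\sum_{|\iota|\le r}\rho^{|\iota|/2}H_\iota(\mu/\sqrt\rho)\,H_\iota(x)$$

and the $H_\iota$ are the orthonormal Hermite polynomials.

**Proposition 1** *The resulting plug-in risk minimizer has $\mathcal E\le2\nu\sqrt{\rho^{r+1}+(1+\rho d)^r/m}$.*

This is the low-degree method of Linial et al. (1993). It works because the same function $g\Phi$ is averaged over every target. For a general class the function to be averaged changes with the target, and a different argument is needed.

## 3. Theoretical Analysis

### 3.1. A Metatheorem

Information theory can make the choices of two *independent* targets nearly uncorrelated. A pooled function, however, averages over targets that share a point $x$, and such pairs can be exponentially rare among independent pairs. The following property connects the two.

**Definition 2** *A random shift is $(A,\vartheta)$-decoupling, where $A\ge1$ and $0<\vartheta\le1$, if the following holds. Let $a$ be a random variable independent of $(\mu,x)$, and let $U(\mu,x,a)$ be bounded with $\mathbf EU^2\le1$. If*
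$$|\mathbf E_a[U(\mu,x,a)U(\mu',x,a)]|\le\gamma(\mu,\mu')\quad\text{for all }\mu,\mu',x,$$
*then*
$$\mathbf E\big(\mathbf E[U|x,a]\big)^2\le\big(A\,\mathbf E_{\Pi\otimes\Pi}[\gamma^2]\big)^{\vartheta/2}.$$

**Theorem 1** *Let $0<\epsilon\le1$.*

*(a) For every random shift, the estimator of Section 2.3 satisfies*
$$\mathcal E\le11\epsilon+4\sqrt{\frac{2\,(\operatorname{Ent}(k(\epsilon),\epsilon)+1)}{m}}.\tag{5}$$

*(b) If the shift is $(A,\vartheta)$-decoupling, then*
$$\operatorname{Ent}(k,\epsilon)\le5A\,k^2\,(2/\epsilon)^{4/\vartheta}.\tag{6}$$

*In particular, for VC dimension $v$ and $m\ge2$, a suitable $\epsilon$ gives, with $C$ universal,*
$$\mathcal E\le C\Big(\frac{A\,v^2\log^2m}{m}\Big)^{\vartheta/(4+2\vartheta)}.\tag{7}$$

**Lemma 1** *The following shifts are decoupling.*

*(i) Any shift with densities $\beta_\mu$, with $A=\mathbf E_{\Pi\otimes\Pi}\big[(\mathbf E_q[\beta_\mu\beta_{\mu'}])^2\big]$ when this is finite, and $\vartheta=1$.*

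*(ii) The product shift (4) with $d\ge2$, with $A=2$ and*
$$\vartheta=\min\Big\{1,\frac{\log(1/(2\delta^2))}{\log\sqrt d}\Big\}.$$

*(iii) The Gaussian shift (1) with $\rho<1/2$, with $A=2$ and*
$$\vartheta=\min\Big\{1,\frac{\log((1-\rho)/\rho)}{\log(4\sqrt d)}\Big\}.$$

For example, a product shift with $\delta=d^{-1/4}/4$ has $\vartheta=1$. The rate (7) is then $(v^2\log^2m/m)^{1/6}$ with no dependence on $d$, although $m_{\rm eff}$ can be $m\,e^{-\Theta(\sqrt d)}$. For constant $\delta$, the sample size $v^2d^{O(\log(1/\epsilon))}$ suffices.

### 3.2. Theoretical Analysis for Gaussian Shifts

Write $\operatorname{Ent}_\rho$ for the pooled entropy of (1). For $0<\epsilon\le1/2$ set
$$\Lambda=(4d)^{\log(1/\epsilon)}.$$
Two inequalities improve (6). The first splits a strong shift into weaker ones.

**Lemma 2** *If $1-\rho=(1-\rho_1)(1-\rho_2)$, then*
$$\operatorname{Ent}_\rho(k,3\epsilon)\le\operatorname{Ent}_{\rho_1}\big(1+\operatorname{Ent}_{\rho_2}(k,\epsilon),\,\epsilon\big).$$

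The second is the main step. After we record the choices of $N$ targets, the remaining uncertainty can be described by a menu of log-size about $k/N$, for a shift about twice as strong.

**Lemma 3** *Let $0<2\rho<s<1$. There is $C=C(\rho,s)$ such that, for every integer $N\ge1$,*
$$\operatorname{Ent}_\rho(k,\epsilon)\le Nk+1+\operatorname{Ent}_s\big((1+k/N)\Lambda^C,\,\epsilon/3\big).$$

**Theorem 2** *For every $\rho\in(0,1)$ and $\alpha>1/(1-\rho)$ there is $C=C(\rho,\alpha)$ such that $\operatorname{Ent}_\rho(k,\epsilon)\le k^\alpha\Lambda^C$ for all $d\ge1$, $k\ge1$ and $0<\epsilon\le1/2$.*

We can now state the main result. Let $m^*(v,d,\rho,\epsilon)$ be the least $m$ for which every class on $\mathbb R^d$ of VC dimension at most $v$ has a learner with $\mathcal E\le\epsilon$, under the shift (1) and the zero-one loss.

**Theorem 3** *Let $\rho\in(0,1)$ and $\epsilon\in(0,1/2)$.*

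*(a) For every $\alpha>1/(1-\rho)$ there is $C=C(\rho,\alpha)$ such that, for all $v,d\ge1$,*
$$m^*\le v^\alpha\,(4d)^{C\log(1/\epsilon)}.$$

*(b) For every $\alpha<1/(1-\rho)$ there are $C'$ and $v_0$, depending only on $\rho,\alpha,\epsilon$, such that $m^*\ge v^\alpha$ whenever $v\ge v_0$ and $d\ge C'\log v$.*

Together the two parts give (2).

### 3.3. Further Lower Bounds

**Theorem 4** *Consider the shift (1), the zero-one loss, and the class of the two constant classifiers.*

*(a) For every integer $1\le r\le d$, every learner has*
$$\mathcal E\ge\frac1{2e}\Big(\frac{2\sqrt\rho}{\pi}\Big)^r-\sqrt{\frac{m}{2\lfloor d/r\rfloor^r}}.$$

*(b) For every fixed $\mu$ and every learner, some labeling distribution gives expected excess risk at least $\frac12\big(1-(m+1)e^{-cd}\big)$ on $p_\mu$. Here $c=\frac12\log\frac{2-\rho}{2\sqrt{1-\rho}}>0$.*

Randomness of the shift does not suffice by itself, even when each individual target risk is easy to estimate.

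**Proposition 2** *For all integers $j,n\ge1$ there are a random shift and a class of VC dimension at most $2j+1$ with the following two properties. For every fixed classifier $f$ and all labels, $\mathbf E(R_{p_\mu}[f]-R_q[f])^2\le2^{-j}$. Yet every learner with $m<n$ has $\mathcal E\ge1/4$.*

### Discussion on the Bounds

At accuracy $\epsilon=(2\sqrt\rho/\pi)^r/(4e)$, Theorem 4(a) forces $m=\Omega(d^r)$ as $d\to\infty$. The factor $d^{\Theta(\log(1/\epsilon))}$ in Theorem 3 is therefore necessary. At the same accuracy, the power of $d$ supplied by (6) and Lemma 1(iii) tends to $r$ as $\rho\to0$.

The learner needs only an upper bound on the strength of a Gaussian shift. Suppose $\mu\sim\mathcal N(0,\Sigma)$ and $p_\mu=\mathcal N(\mu,I-\Sigma)$ with $\Sigma\preceq\rho I$. These targets are conditional averages of the targets in (1). By Jensen's inequality, the quantity $\mathbf E\Delta(\mu)$ in the proof of Theorem 1 can only decrease. The estimator built for $\rho$ thus keeps its guarantee for all such $\Sigma$.

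## 4. Conclusion

The usual effective sample size measures the cost of a shift against labels chosen for that shift. When the two are independent, the cost can fall from exponential to polynomial, without a correct model or a good unweighted minimizer. For Gaussian shifts it is governed by the fraction of variance that moves.

Our general estimator uses the law of the shift and is not computationally efficient. It remains open which classes beyond kernel regression admit an efficient correction, and what the exact exponent is for product shifts.

## Appendix

Entropy $H$ and mutual information $I$ use natural logarithms. We rely on two standard facts.

**Change of measure.** If $\tilde W$ has the law of $W$ and is independent of $V$, the Donsker–Varadhan inequality gives
$$\mathbf E\,G(V,W)\le I(V;W)+\log\mathbf E\,e^{G(V,\tilde W)}.\tag{8}$$
Suppose $G(u,W)$ is centered and subgaussian with variance proxy $\tau^2$ for every fixed $u$. Then (8) implies (Russo & Zou, 2016)
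$$\mathbf E\,G(V,W)\le\sqrt{2\tau^2I(V;W)}.\tag{9}$$

**Three circles.** Let $F$ be analytic with $|F|\le1$ on $|w|<r_1$, and let $|F|\le\tau\le1$ on $|w|\le r_0<r_1$. Then, for $0<|w|<r_1$,
$$|F(w)|\le\tau^{\min\{1,\ \log(r_1/|w|)/\log(r_1/r_0)\}}.\tag{10}$$

### A. Metatheorem

**Lemma 4** *Let $\Omega$ be a finite nonempty set of selectors for a menu of size at most $e^k$, with $k\ge1$, and let $N\ge1$ be an integer. There is $\Omega'\subseteq\Omega$ with $|\Omega'|\ge e^{-Nk}|\Omega|$ such that, for $\sigma$ uniform on $\Omega'$,*
$$\mathbf E_{\Pi\otimes\Pi}[I_{\mu,\mu'}]\le2k/N,\qquad\text{where } I_{\mu,\mu'}:=I(\sigma(\mu);\sigma(\mu')).$$

**Proof** Take $\sigma$ uniform on $\Omega$. For fixed indices $\mu,\mu^1,\dots,\mu^N$, the chain rule gives
$$\sum_{j=1}^N I\big(\sigma(\mu);\sigma(\mu^j)\,\big|\,\sigma(\mu^1),\dots,\sigma(\mu^{j-1})\big)\le H(\sigma(\mu))\le k.$$
Average over iid indices from $\Pi$. For some $j$ and some fixed $\mu^1,\dots,\mu^{j-1}$, the $j$th term has mean at most $k/N$ over $(\mu,\mu^j)$.

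The values of $\sigma$ at these fixed indices partition $\Omega$ into at most $e^{(N-1)k}$ cells. The cells whose mean information exceeds $2k/N$ have total probability less than $1/2$. So do the cells of probability less than $e^{-(N-1)k}/2$. Take any remaining cell as $\Omega'$. ∎

**Proof of Theorem 1**

(a) Assume the pooled entropy is finite, and put
$$Z=\max_{h\in\mathcal H}\Big|\mathbf E_q[hg]-\frac1m\sum_ih(x_i)y_i\Big|.$$
Hoeffding's maximal inequality gives $\mathbf EZ\le\sqrt{2\log(2|\mathcal H|)/m}$. Since $g$ is a candidate in Step 2, the function $u=g-\hat g$ satisfies $|\mathbf E_q[hu]|\le2Z+\epsilon$ for all $h\in\mathcal H$.

Fix the sample and let $\Delta(\mu)=\sup_f|\mathbf E_{p_\mu}[t_fu]|$. Let $\sigma(\mu)$ select the first menu entry with the largest correlation with $u$ under $p_\mu$. The menu is an $\epsilon$-net, $\mathcal H$ is an $\epsilon$-net of all pooled functions by maximality, and $|u|\le2$. Hence
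$$\mathbf E_\mu\Delta(\mu)\le2\epsilon+\mathbf E[\phi(\sigma(\mu),\mu,x)u(x)]=2\epsilon+\mathbf E_q[h_\sigma u]\le5\epsilon+2Z.$$
The excess risk of Step 3 on $p_\mu$ is at most $2\Delta(\mu)+\epsilon$. This proves (5).

(b) Let $\Omega$ be $\epsilon$-separated. Apply Lemma 4 with $N=\lceil4Ak(2/\epsilon)^{4/\vartheta}\rceil$. For $\sigma$ uniform on $\Omega'$ define
$$U(\mu,x,\sigma)=\phi(\sigma(\mu),\mu,x)-\mathbf E_\sigma\phi(\sigma(\mu),\mu,x).$$
Then $\mathbf EU^2\le1$. The quantity $\mathbf E_\sigma[U(\mu,x,\sigma)U(\mu',x,\sigma)]$ is a covariance of $[-1,1]$-valued functions of $\sigma(\mu)$ and $\sigma(\mu')$. By Pinsker's inequality its absolute value is at most $\sqrt{2I_{\mu,\mu'}}$. Decoupling with $a=\sigma$ gives
$$\mathbf E_\sigma\|h_\sigma-\mathbf E_\sigma h_\sigma\|_{L_2(q)}^2\le(4Ak/N)^{\vartheta/2}\le\epsilon^2/4.$$
The left side equals $\frac12\mathbf E\|h_\sigma-h_{\sigma'}\|^2$ for an independent copy $\sigma'$. It would exceed $\epsilon^2/4$ if $|\Omega'|\ge2$. So $|\Omega'|=1$ and $\log|\Omega|\le Nk$, which proves (6).

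For (7), take $\epsilon=2(Av^2\log^2m/m)^{\vartheta/(4+2\vartheta)}$. If this exceeds one, the claim is trivial. ∎

### B. Decoupling

**Proof of Lemma 1**

Write $\Gamma(\mu,\mu',x)=\mathbf E_a[U(\mu,x,a)U(\mu',x,a)]$, $\tau^2=\mathbf E_{\Pi\otimes\Pi}[\gamma^2]$ and $T=\mathbf E(\mathbf E[U|x,a])^2$. Since $T\le1$, we may assume $A\tau^2\le1$.

(i) Given $x$, the index $\mu$ has density $\beta_\mu(x)$ with respect to $\Pi$. By Cauchy–Schwarz,
$$T=\mathbf E_{\Pi\otimes\Pi\otimes q}[\Gamma\beta_\mu\beta_{\mu'}]\le\mathbf E_{\Pi\otimes\Pi}\big[\gamma\,\mathbf E_q[\beta_\mu\beta_{\mu'}]\big]\le\sqrt A\,\tau.$$

(ii) Write $b_i'=b_i(\mu_i',x_i)$. For complex $w$ define
$$L_w=\prod_i(1+b_i+b_i'+wb_ib_i'),\qquad F(w)=\mathbf E_{\Pi\otimes\Pi\otimes q}[\Gamma L_w].$$
Then $F(1)=T$. We bound $F$ on two discs.

Each factor of $L_w$ equals $(1+b_i)(1+b_i')+(w-1)b_ib_i'$. With $\chi_S=\prod_{i\in S}b_i/(1+b_i)$ this gives
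$$F(w)=\sum_{S\subseteq\{1,\dots,d\}}(w-1)^{|S|}\,\mathbf E\big(\mathbf E[U\chi_S|x,a]\big)^2.$$
Given $x$, the variables $b_i/(1+b_i)$ are independent and centered, with variances at most $\delta^2/(1-\delta)$. So the $\chi_S$ are conditionally orthogonal. Bessel's inequality yields $|F(w)|\le1$ when $|w-1|\le(1-\delta)/\delta^2$. This region contains the disc $|w|\le r_1:=1/(2\delta^2)$.

Next, $L_0>0$ and $\mathbf E_qL_0=1$ for all $\mu,\mu'$. With expectations under $\Pi\otimes\Pi\otimes q$, we have $\mathbf E[b_ib_i']=0$. Also $1+b_i+b_i'\ge1/2$. Hence
$$|F(w)|^2\le\mathbf E[\Gamma^2L_0]\ \mathbf E\big[|L_w|^2/L_0\big]\le\tau^2(1+2\delta^4|w|^2)^d.$$
This is at most $2\tau^2$ for $|w|\le r_0:=r_1/\sqrt d$. Apply (10) at $w=1$.

(iii) We may write $\mu=\rho x+\sqrt{\rho(1-\rho)}\,\xi$, with $\xi$ standard Gaussian and independent of $x$. Define $\mu'$ from the same $x$ and a second vector $\xi'$. Let $M_\kappa$ be the density of a pair $(\xi,\xi')$ of standard Gaussian vectors with correlation $\kappa$. In the coordinates $(\xi\pm\xi')/\sqrt2$, it is a product of $2d$ centered normal densities $n_z$ with variances $z=1\pm\kappa$. The same formula defines $M_\kappa$ for complex $|\kappa|<1$, with locally uniform Gaussian decay. Thus
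$$F(\kappa)=\int\mathbf E_x[\Gamma(\mu,\mu',x)]\,M_\kappa(\xi,\xi')\,d\xi\,d\xi'$$
is analytic in the unit disc, and $F(0)=T$.

Expand $U$ in Hermite polynomials of $\xi$. For real $\kappa$ we obtain $F(\kappa)=\sum_jW_j\kappa^j$, where $W_j\ge0$ is the mean square of the degree-$j$ part. Since $\sum_jW_j\le1$, the identity theorem gives $|F|\le1$ throughout the disc.

At $\kappa_0=-\rho/(1-\rho)\in(-1,0)$, the covariance of $\mu$ and $\mu'$ is $(\rho^2+\rho(1-\rho)\kappa_0)I=0$. They are therefore independent, and
$$|F(\kappa)|^2\le\tau^2\int|M_\kappa|^2/M_{\kappa_0}.$$
For $z_0>0$ and $|z-z_0|<z_0$, Gaussian integration gives
$$\int|n_z|^2/n_{z_0}=\big(1-|z-z_0|^2/z_0^2\big)^{-1/2}.$$
Consequently $|F(\kappa)|^2\le\tau^2(1-\frac1{2d})^{-d}\le2\tau^2$ whenever $|\kappa-\kappa_0|\le(1-|\kappa_0|)/\sqrt{2d}$.

Compose $F$ with the disc automorphism $\kappa(w)=(w+\kappa_0)/(1+\kappa_0w)$. For $|w|\le r_0:=1/(4\sqrt d)$,
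$$|\kappa(w)-\kappa_0|=\frac{|w|(1-\kappa_0^2)}{|1+\kappa_0w|}\le\frac83|w|(1-|\kappa_0|)\le\frac{1-|\kappa_0|}{\sqrt{2d}}.$$
Since $\kappa(|\kappa_0|)=0$, the claim follows from (10) with $r_1=1$ and $w=|\kappa_0|$. ∎

### C. The Sharp Exponent

Let $B$ be standard Brownian motion in $\mathbb R^d$. The pair $(B_\rho,B_1)$ has the law of $(\mu,x)$ in (1). Choices that depend on an index below are made from finite sets in a fixed order, and so are measurable. Note that $\Lambda\ge1/\epsilon\ge2$, and that dividing $\epsilon$ by a constant raises $\Lambda$ to at most a constant power.

**Proof of Lemma 2**

Assume $\operatorname{Ent}_{\rho_2}(k,\epsilon)$ is finite, and let $\Omega$ be $3\epsilon$-separated. Put $z=B_{\rho_1}$, $\mu=B_\rho$, $x=B_1$, and
$$\psi_\sigma(z,x)=\mathbf E[\phi(\sigma(\mu),\mu,x)|z,x].$$
Given $z$, the pair $(\mu-z,x-z)/\sqrt{1-\rho_1}$ is a Gaussian shift of strength $\rho_2$. After this change of variables, the $\psi_\sigma(z,\cdot)$ are pooled functions for that shift.

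For each $z$, choose a maximal subfamily of these functions with pairwise distances above $\epsilon$, in $L_2$ of the law of $x$ given $z$. It has log-size at most $\operatorname{Ent}_{\rho_2}(k,\epsilon)$. Use it as a menu at $z$ for the shift of strength $\rho_1$, padding with zeros. Let $\tilde\sigma(z)$ select an entry within $\epsilon$ of $\psi_\sigma(z,\cdot)$.

Since $h_\sigma=\mathbf E[\psi_\sigma|x]$, Jensen's inequality gives $\|h_\sigma-h_{\tilde\sigma}\|_{L_2(q)}\le\epsilon$. The selectors $\tilde\sigma$ therefore form an $\epsilon$-separated set of size $|\Omega|$. ∎

The next lemma splits a random vector into a part of small entropy and a subgaussian remainder.

**Lemma 5** *Let $J$ take finitely many values, let $u=u(J)$ lie in the unit ball of a Hilbert space, and let $\lambda>0$. There is a function $W$ of $J$ with $H(W)\le\lambda$ such that $U=u-\mathbf E[u|W]$ has the following property. For any $J'$ jointly distributed with $J$, and any $U'=U'(J')$ with $\|U'\|\le2$,*
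$$\mathbf E\langle U,U'\rangle^2\le8\,(I(J;J')+2)/\lambda.$$

**Proof** Choose a partition $W$ of the values of $J$ minimizing
$$H(W)+\lambda\,\mathbf E\|u-\mathbf E[u|W]\|^2.$$
Comparison with the trivial partition gives $H(W)\le\lambda$.

Fix a cell $D$, a unit vector $\theta$ and $t>0$. Let $\pi$ be the conditional probability in $D$ of the event $\langle U,\theta\rangle\ge t$. Since $U$ is centered in $D$, we have $\pi<1$. If $\pi>0$, split this event off from $D$. The entropy increases by at most $\mathbf P(D)\pi\log(e/\pi)$, and the mean squared error decreases by at least $\mathbf P(D)\pi t^2$. Minimality forces $\pi\le e^{1-\lambda t^2}$.

Let $\tilde U'$ be an independent copy of $U'$. Averaging over cells gives
$$\mathbf P(|\langle U,\tilde U'\rangle|\ge t)\le2e^{1-\lambda t^2/4}.$$
Hence
$$\mathbf E\,e^{\lambda\langle U,\tilde U'\rangle^2/8}\le1+\int_1^\infty2e\,r^{-2}\,dr\le e^2.$$
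Now apply (8). ∎

**Proof of Lemma 3**

Put $\mu=B_\rho$, $z=B_s$, $x=B_1$ and $\zeta=x-z$. Then $\zeta$ is independent of $(\mu,z)$. The pair $(\mu,z)/\sqrt s$ is a Gaussian shift of strength $\rho/s<1/2$. By Lemma 1 it is $(2,\vartheta)$-decoupling with $1/\vartheta\le C(\rho,s)\log(4d)$. Set
$$\epsilon_0=\epsilon/13,\qquad n=\lceil\epsilon_0^{-2}\rceil,\qquad\lambda=32(1+k/N)\,\epsilon_0^{-4/\vartheta}.$$

Let $\Omega$ be $\epsilon$-separated. Take $\Omega'$ from Lemma 4, and let $\sigma$ be uniform on $\Omega'$ and independent of $B$. In the Hilbert space $L_2(\text{law of }\zeta)$ define
$$u_\sigma(\mu,z)=\phi(\sigma(\mu),\mu,z+\cdot).$$
A bar will denote the average over $\mu$ given $z$, with $\sigma$ fixed. By the tower property,
$$h_\sigma(x)=\mathbf E[\bar u_\sigma(z)(\zeta)\,|\,x].\tag{11}$$
We approximate $\bar u_\sigma(z)$ by an entry of a small menu in three steps. Errors are root mean squares over $(\sigma,z,\zeta)$.

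*Removing the remainder.* For each $(\mu,z)$, apply Lemma 5 with $J=\sigma(\mu)$. This gives $u_\sigma(\mu,z)=S_\sigma(\mu,z)+U_\sigma(\mu,z)$. Here $S_\sigma(\mu,z)$ is a $[-1,1]$-valued function determined by a variable $W_{\mu,z}(\sigma)$ of entropy at most $\lambda$. Also $|U|\le2$ pointwise and $\mathbf E_\sigma\|U\|^2\le1$. For all $\mu,\mu',z$,
$$\big(\mathbf E_\sigma\langle U_\sigma(\mu,z),U_\sigma(\mu',z)\rangle\big)^2\le8(I_{\mu,\mu'}+2)/\lambda=:\gamma(\mu,\mu')^2.$$
Lemma 4 gives $2\,\mathbf E_{\Pi\otimes\Pi}[\gamma^2]\le\epsilon_0^{4/\vartheta}$. Decoupling for the pair $(\mu,z)$, with $a=(\sigma,\zeta)$, yields $\mathbf E\|\bar U_\sigma(z)\|^2\le\epsilon_0^2$. So replacing $\bar u$ by $\bar S$ costs at most $\epsilon_0$.

*Sampling the average.* We have $\mu=(\rho/s)z+\xi$ with $\xi$ independent of $z$. Draw $n$ independent copies $\xi_j$, put $\mu_j(z)=(\rho/s)z+\xi_j$, and let
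$$\hat S_\sigma(z)=\frac1n\sum_{j=1}^nS_\sigma(\mu_j(z),z).$$
The mean squared distance between $\hat S$ and $\bar S$ is at most $1/n\le\epsilon_0^2$. Fix values of the $\xi_j$ for which this bound holds.

*Discarding rare values.* For each $z$, the function $\hat S_\sigma(z)$ is determined by the tuple $V_z=(W_{\mu_j(z),z}(\sigma))_{j\le n}$, whose entropy is at most $n\lambda$. Call a value of $V_z$ rare if its probability is below $\exp(-n\lambda/\epsilon_0^2)$. By Markov's inequality, rare values have total probability at most $\epsilon_0^2$. Replace $\hat S_\sigma(z)$ by zero on them. This costs at most $\epsilon_0$.

The remaining functions, evaluated at $\zeta=x-z$, form a menu for the shift of strength $s$. Its log-size is at most
$$1+n\lambda/\epsilon_0^2\le(1+k/N)\Lambda^C.$$
Each $\sigma\in\Omega'$ determines a selector $\tilde\sigma$ for this menu. By (11) and Jensen's inequality,
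$$\mathbf E_\sigma\|h_\sigma-h_{\tilde\sigma}\|_{L_2(q)}^2\le9\epsilon_0^2.$$
So at least half of the elements of $\Omega'$ satisfy $\|h_\sigma-h_{\tilde\sigma}\|^2\le18\epsilon_0^2\le(\epsilon/3)^2$. Their new selectors are $\epsilon/3$-separated, and there are at least $e^{-Nk}|\Omega|/2$ of them. ∎

**Proof of Theorem 2**

Call $\alpha\ge1$ *attainable at $\rho$* if $\operatorname{Ent}_\rho(k,\epsilon)\le k^\alpha\Lambda^C$ for some $C$ independent of $d,k,\epsilon$. By (6) and Lemma 1(iii), the exponent $2$ is attainable at every $\rho<1/2$.

Suppose $\alpha$ is attainable at $s>2\rho$. Apply Lemma 3 with $N=\lceil k^{(\alpha-1)/(\alpha+1)}\rceil$. Then $Nk\le2k^{2\alpha/(\alpha+1)}$ and $1+k/N\le2k^{2/(\alpha+1)}$. So $2\alpha/(\alpha+1)$ is attainable at $\rho$. By induction on $L\ge1$,
$$\alpha_L=\frac1{1-2^{-L}}\quad\text{is attainable at every }\rho<2^{-L}.$$

Now fix any $\rho\in(0,1)$. Let $n$ be the least integer with $(1-2^{-L})^n<1-\rho$. Then $\rho'=1-(1-\rho)^{1/n}$ is less than $2^{-L}$. Lemma 2 shows that attainable exponents multiply when shifts are composed. Composing $n$ shifts of strength $\rho'$ shows that $\alpha_L^n$ is attainable at $\rho$. Minimality of $n$ gives $\alpha_L^n\le\alpha_L/(1-\rho)$, which is below any given $\alpha>1/(1-\rho)$ once $L$ is large. ∎

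**Proof of Theorem 3(a)**

Apply (5) at accuracy $\epsilon/22$, where $k(\epsilon/22)\le v\Lambda^C$, and use Theorem 2. ∎

### D. Lower Bounds

In each proof we draw the labeling function at random and bound the average excess risk from below.

**Proof of Theorem 3(b)**

First consider (1) in dimension $D$, and let $J$ be the index of the largest coordinate of $x$. It is uniform on $D$ values. Since $\mathbf E[\mu|x]=\rho x$,
$$\mathbf E\mu_J=\rho\,\mathbf E\max_ix_i=(1+o(1))\,\rho\sqrt{2\log D}.$$
On the other hand, (9) gives $\mathbf E\mu_J\le\sqrt{2\rho\,I(J;\mu)}$. Therefore $H(J|\mu)\le(1-\rho+o(1))\log D$.

Choose $\theta>1-\rho$ with $1/\theta>\alpha$, and fix $D$ such that $H(J|\mu)<\theta\log D$. Let $r=\lfloor\log v/(\theta\log D)\rfloor$. If $d\ge C'\log v$ for a suitable $C'$, there are $r$ disjoint blocks of $D$ coordinates. The positions of the block maxima partition $\mathbb R^d$ into $M=D^r\ge v^{1/\theta}/D$ cells of equal $q$-probability.

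Let $\mathcal F$ consist of the classifiers that equal $+1$ on at most $v$ cells and $-1$ elsewhere. Its VC dimension is at most $v$. Label the cells by independent uniform signs.

The variable $-\log p_\mu(\text{cell of }x)$ is a sum of $r$ iid terms with mean below $\theta\log D$. By the law of large numbers, with probability $1-o(1)$ as $v\to\infty$, the point $x$ lies in a cell of $p_\mu$-probability at least $1/v$. For each $\mu$ there are at most $v$ such cells, and some $f\in\mathcal F$ labels them all correctly. The expected optimal target risk is thus $o(1)$.

The test point has marginal $q$ and is independent of the training sample. With probability at least $1-m/M$ its cell contains no training point. Its label is then a uniform sign given the sample, $\mu$ and $x$. Every learner therefore has
$$\mathcal E\ge\tfrac12(1-m/M)-o(1).$$
For large $v$ this exceeds $\epsilon$ whenever $m\le(\frac12-\epsilon)M$, and $(\frac12-\epsilon)M\ge v^\alpha$. ∎

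**Proof of Theorem 4**

Recall that $R_p[f]=\frac12(1-\mathbf E_p[fg])$.

(a) Take $r$ disjoint blocks $x^{(1)},\dots,x^{(r)}$ of $D=\lfloor d/r\rfloor$ coordinates. Put $M=D^r$ and
$$\Phi(x)=\bigotimes_{j=1}^r\frac{\operatorname{sign}(x^{(j)})}{\sqrt D}\in\mathbb R^M.$$
Then $\|\Phi\|=1$ and $\mathbf E_q[\Phi\Phi^\top]=I/M$. Draw $w\sim\mathcal N(0,I_M)$, and let the binary labels have mean $g_w(x)=\sin\langle w,\Phi(x)\rangle$.

The best constant has correlation $|\mathbf E_{p_\mu}g_w|$ with the labels. Fix $\mu$ and put $T=\langle\Phi(x),\Phi(\mu)\rangle$. For unit vectors $a,b$ we have $\mathbf E[\sin\langle w,a\rangle\sin\langle w,b\rangle]=e^{-1}\sinh\langle a,b\rangle$. Hence
$$\mathbf E_w|\mathbf E_{p_\mu}g_w|\ge\mathbf E_w\big[g_w(\mu)\,\mathbf E_{p_\mu}g_w\big]=e^{-1}\mathbf E_{p_\mu}\sinh T.$$
Given $\mu$, the signs $\operatorname{sign}(\mu_ix_i)$ are independent with nonnegative means. The variable $T$ is a polynomial in them with nonnegative coefficients, so all its moments are nonnegative. Thus $\mathbf E_{p_\mu}\sinh T\ge\mathbf E_{p_\mu}T$. Averaging over $\mu$,
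$$\mathbf E|\mathbf E_{p_\mu}g_w|\ge e^{-1}\Big(\frac2\pi\arcsin\sqrt\rho\Big)^r\ge e^{-1}\Big(\frac{2\sqrt\rho}\pi\Big)^r.$$

Let $S$ denote the training sample together with the learner's internal randomness. Then $I(w;S)\le m\log2$. The learner's expected correlation is $\mathbf E\,\mathbf E_q[h_Sg_w]$, where $h_S(x)=\mathbf E[\hat f(x)|x,S]\in[-1,1]$. For fixed $|h|\le1$, the map $w\mapsto\mathbf E_q[hg_w]$ is centered and $M^{-1/2}$-Lipschitz. By Gaussian concentration it is subgaussian with variance proxy $1/M$. So (9) bounds the learner's expected correlation by $\sqrt{2m/M}$. The expected excess risk is half the difference of the two correlations.

(b) Let $G=\{x:p_\mu(x)>q(x)\}$. Both $q(G)$ and $p_\mu(G^c)$ are at most $\int\sqrt{p_\mu q}\le e^{-cd}$. Take $g=\pm\mathbf 1_G$ with a uniform sign. The best constant has correlation at least $1-e^{-cd}$. The learner has no information about the sign unless a training point falls in $G$, so its expected correlation is at most $me^{-cd}$. ∎

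**Proof of Proposition 2**

Let $Q=2^j$ and $\mathcal X=\mathbb F_Q^n$. Draw $\mu=(a,b)$ uniformly from $\mathcal X^2$, and let $p_\mu$ be the law of $a+tb$ for uniform $t\in\mathbb F_Q$. Then $q$ is uniform. The $Q$ points $a+tb$ are pairwise independent, which gives the variance bound.

Fix a balanced map $\chi:\mathbb F_Q\to\{\pm1\}$. Let $\mathcal F$ consist of the functions that equal $\chi(\langle w,x\rangle)$ on some line, for some $w$, and $-1$ elsewhere. A shattered set of size $s\ge2$ must lie in one line. Patterns with at least two positive labels can only come from that line, which supports at most $Q^2$ patterns. So $2^s\le Q^2+s+1$, and $s\le2j+1$.

Label by $\chi(\langle w,x\rangle)$ with $w$ uniform. Every target has optimal risk zero. If $m<n$, the test point lies outside the span of the training points with probability at least $1/2$. Its label is then a uniform sign given the sample, $\mu$ and $x$. ∎

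### E. Kernel Regression

**Proof of Proposition 1**

Expand $g\Phi=\sum_\iota c_\iota H_\iota$, so that $\sum_\iota\|c_\iota\|^2\le1$. Mehler's formula gives
$$\mathbf E_{p_\mu}[g\Phi]=\sum_\iota\rho^{|\iota|/2}c_\iota H_\iota(\mu/\sqrt\rho).$$
The estimate drops the terms with $|\iota|>r$. It replaces each other $c_\iota$ by $\frac1m\sum_iy_i\Phi(x_i)H_\iota(x_i)$, which has mean squared error at most $1/m$. By orthonormality in $\mu$, the total mean squared error is at most
$$\rho^{r+1}+\frac1m\sum_{j=0}^r(\rho d)^j\le\rho^{r+1}+\frac{(1+\rho d)^r}{m}.$$
The excess risk of the plug-in minimizer is at most $2\nu$ times the norm of the estimation error. Jensen's inequality completes the proof. ∎
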